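# The Spectrum of Distances between SAT-Assignments in Random $K$-CNF Formulæ at Large $K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set $\mathcal D$ of Hamming distances between SAT-assignments of a random $K$-CNF formula with $N$ variables and $\alpha N$ clauses, where $K$ is a large constant. For each fixed $x\in(0,1)$, we locate the density at which the distance $xN$ disappears, up to an additive error exponentially small in $K$. It lies below the first moment bound by about $\min(x,1-x)\,e^{K(\ln2-H(x))/2}$, where $H$ is the binary entropy. For $\alpha\le(1-K^{-1/3})2^K\ln 2$, outside a window of width $o_K(1)$ around an explicit density $\alpha_g$, we show that with high probability $\mathcal D$ is one interval of integers below $\alpha_g$ and exactly two intervals above it. We also show that the transition for any prescribed set of distances takes $O(\sqrt N)$ clauses. We do not prove that the thresholds converge as $N\to\infty$ at fixed $K$.

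## 1. Introduction and outline

Take $N$ Boolean variables. A $K$-clause is a disjunction of $K$ literals on distinct variables, and $F_K(N,M)$ is the conjunction of $M=\lfloor\alpha N\rfloor$ independent uniform $K$-clauses. An assignment satisfying all of them is a SAT-assignment. We write w.h.p. for "with probability tending to one as $N\to\infty$, with $K$ and $\alpha$ fixed".

The density at which SAT-assignments cease to exist is now well understood. Friedgut [3] proved that the transition is sharp. Achlioptas and Peres [4] located it within $O(K)$, and Coja-Oghlan and Panagiotou [5] at $2^K\ln2-(1+\ln2)/2+o_K(1)$. Ding, Sly and Sun [6] found the exact threshold for large $K$. For all $K\ge3$, its existence was recently proved by Carenini [7] and its value determined by Achlioptas and Vorobyev [8].

Much less is known about pairs. Let $\mathcal D\subset\{0,\dots,N\}$ be the set of Hamming distances between two SAT-assignments, not necessarily distinct. A formula is *$x$-satisfiable* [1,2] if $\mathcal D$ contains an integer within $\sqrt N$ of $xN$. Put

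$$H(x)=-x\ln x-(1-x)\ln(1-x),\qquad h=\ln2+H(x),$$
$$P=2^{1-K}-2^{-K}(1-x)^K,\qquad \Lambda=-\ln(1-P),\qquad s(x,\alpha)=h-\alpha\Lambda .$$

The expected number of SAT pairs at distance $xN$ is $e^{Ns+o(N)}$. Such pairs are therefore absent above $\alpha_{UB}(K,x)=h/\Lambda$.

Daudé, Mézard, Mora and Zecchina [1] proved that $x$-satisfiability has a sharp threshold $\alpha_N(K,x)$. They showed that it is asymptotic to $2^K\ln2$ at $x=1/2$, as it is at $x=0$, and at most about half of this value at some intermediate point. They conjectured that their lower bound is asymptotic to $2^{K-1}h$ for every fixed $x>0$. They also conjectured that, in some range of $\alpha$, the attained distances form exactly two intervals.

Later work established exponentially many separated regions of solutions [9,10]. Kızıldağ [11] found leading-order thresholds for nearly equidistant tuples of solutions when $K=\Omega(\ln N)$, and treated nearly satisfying assignments for constant $K$. For constant $K$ and general $x$, we know of no published improvement on [1].

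Our results involve a correction to $s$. Define

$$\gamma_+=\frac{K2^{-K}}{1-P},\qquad \gamma_-=\gamma_+\big(1-(1-x)^{K-1}\big),\qquad p_\pm=e^{-\alpha\gamma_\pm},\qquad p=p_-,$$
$$\Sigma_-=s-2xp_-,\qquad \Sigma_+=s-2(1-x)p_+,\qquad \Sigma=\max(\Sigma_-,\Sigma_+),$$
$$\alpha_*(K,x)=\alpha_{UB}+\frac{\Sigma(x,\alpha_{UB})}{\Lambda},\qquad \mathcal E(K,x)=K^6\,2^K\,p(x,\alpha_{UB})^2 .$$

Throughout, $x_0=K^{-3/2}$ and $K_0$ is a sufficiently large absolute constant.

**Theorem 1.1.** *Let $K\ge K_0$ and $x_0<x\le1$. The formula is w.h.p. $x$-satisfiable if $\alpha\le\alpha_*-\mathcal E$, and w.h.p. not $x$-satisfiable if $\alpha\ge\alpha_*+\mathcal E$. For fixed $x\in(0,1)$ and $K\to\infty$,*

$$\mathcal E=O\big(K^6e^{-KH(x)}\big),\qquad \alpha_*=\alpha_{UB}-\big(\min(x,1-x)+o_K(1)\big)\,e^{K(\ln2-H(x))/2}.$$

So the threshold has the leading order $2^{K-1}h$ predicted in [1], but for fixed $x\ne1/2$ in $(0,1)$ the first moment bound misses it by an exponentially large amount. At $x=1/2$ the theorem gives $2^K\ln2-(1+\ln2)/2+O(K^62^{-K})$, which matches the expansion of the satisfiability threshold.

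Let $x_g$ minimize $\alpha_{UB}(K,\cdot)$ on $[x_0,1/4]$, and put $\alpha_g=\alpha_*(K,x_g)$. We shall see that $\alpha_g=2^{K-1}\big(\ln2+(1+o_K(1))\ln^2K/K\big)$.

**Theorem 1.2.** *Let $K\ge K_0$, $\alpha\le(1-K^{-1/3})2^K\ln2$ and $\varepsilon_K=e^{-(\ln K)^2/2}$.*

- *If $\alpha\le\alpha_g-\varepsilon_K$, then w.h.p. $\mathcal D=\{0,1,\dots,d_3\}$ for some $d_3$.*
- *If $\alpha\ge\alpha_g+\varepsilon_K$, then w.h.p. $\mathcal D=\{0,1,\dots,d_1\}\cup\{d_2,d_2+1,\dots,d_3\}$, with $d_2-d_1=\Omega(N)$.*

This is the two-interval picture conjectured in [1], down to individual integers, except that we do not show that the ratios $d_i/N$ converge. Both theorems rest on the following criterion, which also confines the end points to near-zeros of $\Sigma$.

**Theorem 1.3.** *Let $K\ge K_0$ and $2^{K-2}\le\alpha\le2^K$. W.h.p. the following hold for all integers $d=xN\in[0,N]$ simultaneously.*

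1. *If $x\ge x_0$ and $\Sigma(x,\alpha)\le-K^5p^2$, then $d\notin\mathcal D$.*
2. *If $x\ge x_0$ and $\Sigma(x,\alpha)\ge K^5p^2$, then $d\in\mathcal D$.*
3. *If $x<x_0$ and $\alpha\le(1-K^{-1/3})2^K\ln2$, then $d\in\mathcal D$.*

Finally, for large $K$ we reduce the $o(N)$ transition window of [1] to $O(\sqrt N)$.

**Theorem 1.4.** *For $K\ge K_0$ and $\varepsilon>0$ there is a constant $A$ with the following property. For any nonempty sets $J_N\subset\{0,\dots,N\}$ there are numbers $M_N$ such that, for large $N$, the probability that $\mathcal D$ meets $J_N$ is at least $1-\varepsilon$ if $M\le M_N-A\sqrt N$, and at most $\varepsilon$ if $M\ge M_N+A\sqrt N$.*

Section 2 obtains the upper bound by counting locally closest and locally farthest pairs. This adapts the locally maximal solutions of [12,13].

Section 3 follows a weighted count of such pairs as the clauses arrive. A large count forces small overlaps, and small overlaps keep the count large. Feedback of this kind appears in Talagrand's work on the $p$-spin model [14], and He, Li and Yang [15] use overlap bounds along the clause sequence for single assignments. Section 4 contains the moment estimates and deduces Theorems 1.1 and 1.2.

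The argument of Section 3 leaves a few clauses violated. Section 5 removes this defect and proves Theorem 1.4. It uses the variable-deletion scheme of Carenini and OpenAI [7,16,17], as presented by Panchenko [18]. Their tail estimates concern single assignments, and we prove one for pairs by a recursion.

## 2. Upper bound: the first moment of locally extremal pairs

In the proofs, $C$ and the constants in $O(\cdot)$ are absolute, while those in $O_K(\cdot)$ may depend on $K$. The symbol $o(1)$ refers to $N\to\infty$, uniformly in the distance and in the number $t\le M$ of clauses. The *exponent* of a quantity is $N^{-1}$ times its logarithm, up to $o(1)$. We write $\alpha_t=t/N$.

We draw the $K$ literals of a clause independently. When $M\le2^KN$, no clause repeats a variable with probability bounded below in terms of $K$. Conditioning on this event gives $F_K(N,M)$, so it suffices to work in this model.

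For $2^{K-2}\le\alpha\le2^K$ and $x\ge x_0/2$ we have $e^{-2K}\le p_+\le p\le e^{-\sqrt K/20}$. In particular $p$ is smaller than any fixed power of $1/K$. Differentiating $s$ in $x$ gives

$$e^{s'}=\frac{(1-x)p_+}{xp},\qquad \Sigma_--\Sigma_+=2xp\,(e^{s'}-1).\tag{1}$$

A *slot* of a pair of assignments consists of a variable $v$ and a member $\sigma$ of the pair. It has type $+$ if the two members agree at $v$, and type $-$ otherwise. A clause *blocks* the slot if $\sigma$ satisfies the clause but ceases to do so when $v$ is flipped. An unblocked slot is *free*. Flipping a free slot of type $\pm$ in a SAT pair gives a SAT pair whose distance has changed by $\pm1$.

A clause blocks at most one slot of each assignment. For a pair at distance $xN$, direct counting gives the following probabilities, up to $O_K(N^{-2})$.

- A clause is satisfied by both members and blocks a given slot of type $\pm$ with probability $(1-P)\gamma_\pm/N$.
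- It blocks two given slots on different variables with probability $0$.
- It blocks $v$ in two assignments at distance $yN$ with probability $K2^{-K}(1-y)^{K-1}/N$ if they agree at $v$, and $0$ otherwise.

Given at most four assignments, condition $t$ clauses on being satisfied by all of them, and then replace $t$ by a Poisson variable of mean $t$. We call this the *planted law* and write $\hat{\mathbf E}$ for its expectation. Under it, different clauses occur independently. An upper bound on $\hat{\mathbf E}$ of a nonnegative quantity remains valid for exactly $t$ conditioned clauses, at the cost of a factor $O_K(\sqrt N)$.

**Lemma 2.1.** *For each subset of size at most four of a finite set $\mathcal T$, draw an independent Poisson number of copies. Suppose the mean number of copies containing a given element is at most $\lambda$, and the mean number containing two given elements is at most $\lambda_2$. Let $m\in[0,1]$ satisfy $q'=me^{\lambda_2-\lambda}\le1/2$. Then the number $U$ of uncovered elements satisfies*

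$$\mathbf E(1-m)^U\le\exp\big(-|\mathcal T|\,me^{-\lambda}(1-C\lambda q')\big).$$

*Proof.* We argue as in the Boppana–Spencer proof of Janson's inequality [19]. Add singletons so that each element is covered at rate exactly $\lambda$. This only increases the left side. Mark elements independently with probability $m$, and call an element bad if it is marked and uncovered. The left side is the probability that no element is bad.

Order $\mathcal T$, and let $B$ be the event that no element before $i$ is bad. Let $\mathbf P_0$ be the law with the sets containing $i$ suppressed. Under $\mathbf P_0$, every other element is bad with probability at most $q'$.

If $j$ sets contain $i$, they cover at most $3j$ other elements. By Harris's inequality, the conditional probability of $B$ is then at most $(1-q')^{-3j}\mathbf P_0(B)$. Averaging over $j$ gives $\mathbf P(B)\le e^{C\lambda q'}\mathbf P_0(B)$. Hence

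$$\mathbf P(i\text{ bad}\mid B)=me^{-\lambda}\,\mathbf P_0(B)/\mathbf P(B)\ge me^{-\lambda}(1-C\lambda q').$$

Multiplying the complementary probabilities over $i$ proves the lemma. ∎

Apply the lemma to the slots of type $\pm$, with $m=1$, $\lambda=\alpha\gamma_\pm+o(1)$ and $\lambda_2=\alpha(\gamma_\pm-\gamma_-)+o(1)$. The expected number of SAT pairs with no free slot of that type has exponent at most $\Sigma_\pm+CKp^2$. By Markov's inequality, w.h.p., for all $y\ge x_0/2$ and both signs,

$$\text{a SAT pair at distance }yN\text{ has no free slot of type }\pm\ \Longrightarrow\ \Sigma_\pm(y,\alpha)>-K^2p(y,\alpha)^2.\tag{2}$$

**Lemma 2.2.** *Take a pair at distance $xN\ge x_0N$, and obtain a second pair by flipping $\delta N$ slots, where $\delta\le2K^{-3}$. Both pairs satisfy $t$ random clauses with probability at most $(1-P)^t(2e^{-\alpha_t\gamma_-})^{\delta N}$.*

*Proof.* For each flipped slot $(v,\sigma)$, consider the clauses with one $\sigma$-true literal on $v$ whose other $K-1$ literals avoid the flipped variables, are all $\sigma$-false, and are not all false under the other member. These families are disjoint. Their clauses are satisfied by the first pair and violated by the second. Their total probability is at least $\delta K2^{-K}(1-(1-x)^{K-1}-K\delta)$. Since $K^2\delta\le2/K$, the claim follows. ∎

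**Proof of Theorem 1.3(1).** The hypothesis implies $s\le2p$. Put $j=\lceil100pN\rceil$. By Lemma 2.2, the expected number of SAT pairs at distance $d$ that remain SAT after some $j$ slots are flipped is at most

$$e^{2pN}\binom{2N}{j}(2p)^j\le e^{2pN-2j}.$$

So w.h.p. there is no such pair, for any $d$ under consideration.

Suppose $d\in\mathcal D$. Choose the sign with $\Sigma_\pm(x,\alpha)=\Sigma(x,\alpha)$, and flip free slots of that type until none is left. No variable is flipped twice, so we stop at a distance $yN$ with $|y-x|\le100p$.

By (1), either $y=x$ or $s'(x)(y-x)\le0$. Moreover $s''\le CK^2$ and $|\partial_x\ln p_\pm|\le CK^2$. Therefore

$$\Sigma_\pm(y,\alpha)\le\Sigma(x,\alpha)+CK^2p^2\le-K^5p^2/2,\qquad p(y,\alpha)\le2p.$$

This contradicts (2). ∎

## 3. Lower bound: the second moment, one clause at a time

A pair violates a clause if at least one of its members does. The goal of this section is the following.

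**Proposition 3.1.** *Let $2^{K-2}\le\alpha\le2^K$ and $d=xN$. Assume either that $x\ge x_0$ and $\Sigma\ge K^4p^2$, or that $x<x_0$ and $s\ge K^{-1/3}/4$. For $N$ large, uniformly in $d$, with probability at least $3/4$ some pair at distance $d$ violates at most $K^{-K/3}N$ clauses.*

### 3.1 The weights

Suppose first that $x\ge x_0$. From $\alpha\le h/P$ we get $\alpha\gamma_-\le K\ln2/(1-P)$, so that

$$2^{-K}\le2p.\tag{3}$$

Fix the sign with $\Sigma_\pm=\Sigma$. In this section and in Sections 4.1–4.2, *slot* means a slot of that type. Put $\gamma=\gamma_\pm$, and let $nN\le2N$ be the number of slots of a pair. Define

$$\rho=K^3p,\qquad\eta=\rho p,\qquad m_t=(1-\rho)e^{-\gamma(\alpha-\alpha_t)},\qquad\omega_t=1-m_t,\qquad\beta_t=m_t/\omega_t .$$

Then $\omega_t\ge\rho$, and $q=m_te^{-\alpha_t\gamma}\le p$ does not depend on $t$.

For a pair $\xi$ at distance $d$, let $U_t(\xi)$ be the number of slots left free by the first $t$ clauses. Set

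$$W_t(\xi)=\mathbf 1\{\xi\text{ satisfies the first }t\text{ clauses}\}\;\omega_t^{U_t(\xi)},\qquad Z_t=\sum_\xi W_t(\xi).$$

The target exponent of $Z_t$ is $\varphi_t=s(x,\alpha_t)-nq$. With $g=(\alpha-\alpha_t)\Lambda$, the hypothesis gives

$$\varphi_t\ge g+K\eta.\tag{4}$$

When $x<x_0$ we use no slots. We put $n=q=\beta_t=0$ and $\omega_t=1$, and we redefine $p=2^{-K}$ and $\eta=K^3p^2$.

Call $\xi$ *regular* at time $t$ if $\beta_tU_t(\xi)\le100pN$. For two pairs $\xi,\xi'$ at distance $d$, consider the joint law of their truth values on a uniform literal. Let $\theta(\xi,\xi')$ be the total variation distance between this law and the product of its $\xi$- and $\xi'$-marginals. Put $\theta_0=3\sqrt\eta$.

Let $Q$ be the probability that both pairs violate a random clause. By inclusion–exclusion, $Q$ is a signed sum of nine $K$-th powers of probabilities, each at most $1/4+\theta$. The sum equals $P^2$ for the product law. Hence

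$$|Q-P^2|\le CK4^{-K}\theta\qquad\text{if }\theta\le1/K.\tag{5}$$

**Lemma 3.2.** *For large $N$ and all $t\le M$,*

$$\mathbf E\sum_{\xi\text{ not regular}}W_t(\xi)\le e^{N(\varphi_t-3\eta)},\qquad \mathbf E\sum_{\theta(\xi,\xi')>\theta_0}W_t(\xi)W_t(\xi')\le e^{N(2\varphi_t-4\eta)}.$$

The proof is deferred to Section 4.

### 3.2 Proof of Proposition 3.1

Call time $t$ *sound* if $Z_t\ge e^{N(\varphi_t-\eta)}$ and the two sums in Lemma 3.2 are at most $e^{N(\varphi_t-2\eta)}$ and $e^{N(2\varphi_t-3\eta)}$ respectively. At a sound time, let $\mu$ be the probability measure proportional to $W_t$ on regular pairs. These pairs carry a fraction $1-o(1)$ of $Z_t$, and $\mu^{\otimes2}(\theta>\theta_0)=o(1)$.

**Harmful clauses are rare.** Call a clause *harmful* if the pairs violating it have $\mu$-mass greater than $1/2$. Then one of the two members, say $\sigma$, violates it with $\mu$-probability greater than $1/4$.

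If $\nu$ is $\mu$ conditioned on an event of mass at least $1/4$, then for a uniform literal $\ell$,

$$\mathbf E_\ell\big(\nu(\sigma\text{ falsifies }\ell)-\tfrac12\big)^2\le\theta_0+o(1).$$

So at most a fraction $17\theta_0$ of the literals are falsified with $\nu$-probability at least $3/4$.

Reveal the literals of the clause in order, conditioning each time on $\sigma$ falsifying the previous ones. Since $(3/4)^5<1/4$, all but at most four of these conditional probabilities must be at least $3/4$. A clause is therefore harmful with probability at most

$$2K^4(17\theta_0)^{K-4}\le\epsilon:=K^{-K/2}.$$

Now read an infinite sequence of random clauses. Reject harmful clauses at sound times, and accept all others. From here on, $t$ counts accepted clauses and $W_t$ is computed from them.

The law of the first $M$ accepted clauses has density at most $(1-\epsilon)^{-M}\le e^{\eta N/2}$ with respect to that of independent clauses. By Lemma 3.2 and Markov's inequality, w.h.p. the two upper bounds in the definition of soundness hold for all $t\le M$. It remains to maintain the lower bound on $Z_t$.

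**One step.** Fix a sound time and draw a uniform clause. Let $V(\xi)$ indicate that $\xi$ violates it, and let $G(\xi)\le2$ count the free slots of $\xi$ that it blocks. For regular $\xi$, put

$$B=\beta_t(1-V)G,\qquad y=\gamma\beta_tU_t/N\le CK2^{-K}p .$$

We have $\ln(\omega_{t+1}/\omega_t)=-\gamma\beta_t/N+O_K(N^{-2})$ and $\omega_t^{-G}\ge1+\beta_tG$. Thus, if the clause is accepted,

$$Z_{t+1}/Z_t\ge(1-o(1))\,Y,\qquad Y=\sum_\xi\mu(\xi)\,e^{-y}(1-V+B).$$

Since $\mathbf EB=(1-P)y+o(1)$ and $e^{-y}(1+y)\ge1-y^2$,

$$\ln\mathbf EY\ge-\Lambda-CK^24^{-K}p^2-o(1).$$

To bound the variance, take regular $\xi,\xi'$ with $\theta\le\theta_0$. The covariance of $1-V+B$ and $1-V'+B'$ is at most

$$|Q-P^2|+P(\mathbf EB+\mathbf EB')+\mathbf EBB'.$$

A clause on distinct variables that blocks a slot has exactly one true literal under the assignment concerned. If it blocks free slots of both pairs, the two true literals occupy the same position or different positions. Every remaining literal is false under both assignments, which has probability at most $1/4+\theta$. Hence

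$$\mathbf EBB'\le C4^{-K}\beta_t^2\Big(K\frac{U_t}N+K^2\frac{U_tU_t'}{N^2}\Big)+o(1)\le C4^{-K}(K\beta_tp+K^2p^2)+o(1).$$

Together with (5), this gives $\operatorname{Var}Y\le CK4^{-K}(\theta_0+p\beta_t)+o(1)$.

For a clause that is not harmful, $z=Y/\mathbf EY\ge1/3$, so $\ln z\ge z-1-C(z-1)^2$. By Cauchy–Schwarz, harmful clauses contribute at most $\epsilon+\operatorname{Var}z$ to $\mathbf E(z-1)=0$. Therefore

$$\mathbf E(\ln Y\mid\text{accepted})\ge-\Lambda-CK4^{-K}(\theta_0+p\beta_t)-C\epsilon-o(1).\tag{6}$$

**Summing the steps.** For $x\ge x_0$, the quantity $\beta$ increases with $\alpha_t$, and $\mathrm d\ln\omega/\mathrm d\alpha_t=-\gamma\beta$. Thus

$$\sum_{t<M}\beta_t\le N\gamma^{-1}\ln(1/\rho)\le\alpha N.$$

For $x<x_0$ the sum is zero. By (3), the error terms in (6) add up to at most $CK^{5/2}p^2N\le\eta N/4$.

Initially $N^{-1}\ln Z_0\ge\varphi_0-2q^2-o(1)$, and $N(\varphi_{t+1}-\varphi_t)=-\Lambda$. On accepted clauses at sound times, $|\ln Y|$ is bounded in terms of $K$. Azuma's inequality shows that w.h.p. $Z_t\ge e^{N(\varphi_t-\eta/2)}$ for all $t\le M$ up to and including the first unsound time. So w.h.p. no time is unsound, and $Z_M>0$.

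The expected number of rejected clauses is at most $2\epsilon M$. With probability at least $9/10$, there are at most $20\epsilon M\le K^{-K/3}N$ of them. A pair with $W_M>0$ can violate only rejected clauses among the first $M$ of the original sequence. ∎

## 4. Large $K$ analysis

In Sections 4.1 and 4.2 we fix $t$ and write $\omega=\omega_t$ and $s_t=s(x,\alpha_t)$.

Call a family $\mathcal T$ of slots of one or two pairs *separated* if any two of its slots on the same variable belong either to the same pair or to assignments at distance at least $N/3$. Lemma 2.1 applies to such a family with $\lambda=\alpha_t\gamma+CK2^{-K}$ and $\lambda_2=\alpha_t(\gamma-\gamma_-)+1$. For $0\le m\le m_t$ we have $q'\le ep$. Using (3), the number $U(\mathcal T)$ of free slots in $\mathcal T$ satisfies

$$\hat{\mathbf E}(1-m)^{U(\mathcal T)}\le\exp\big(-|\mathcal T|\,me^{-\alpha_t\gamma}+CKp^2N\big).\tag{7}$$

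This remains true if some clauses are suppressed, because the rates only decrease.

### 4.1 Proof of Lemma 3.2: irregular pairs

We may assume $x\ge x_0$, since otherwise every pair is regular.

Suppose $\omega\le1/2$. Then $e^{-\alpha_t\gamma}\le2p$, and an irregular pair has $\omega^{U_t}\le(2\omega)^{U_t}2^{-100\omega pN}$. Apply (7) with $m=m_t-\omega$. The exponent of the first sum is at most

$$\varphi_t+4\omega p+CKp^2-100\omega p\ln2\le\varphi_t-4\eta.$$

Suppose $\omega>1/2$. Then one member of an irregular pair has more than $25pN/m_t$ free slots. Under the planted law its slots are free independently, each with probability at most $p/m_t+o(1)$. By the Chernoff bound, this event has probability at most $2e^{-50pN}$. The exponent is at most $s_t-50p\le\varphi_t-4\eta$.

### 4.2 Proof of Lemma 3.2: correlated pairs

Write $\xi=(\sigma^1,\sigma^2)$ and $\xi'=(\sigma^3,\sigma^4)$, and let $\delta_{ab}N$ be the distance from $\sigma^a$ to $\sigma^b$. Let $D,D'$ be the disagreement sets of the two pairs, and put $\zeta=|D\cap D'|/N-x^2$.

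Entropies below refer to truth values on a uniform literal. By Pinsker's inequality, the mutual information $I=h-H(\xi'|\xi)$ is at least $2\theta^2$. There are polynomially many joint laws, and each is realized by at most $e^{N(2h-I)}$ quadruples. It suffices to bound each contribution by the exponent $2\varphi_t-5\eta$. Without the factors $\omega^{U}$, the exponent of a joint law is at most

$$2s_t-I+\alpha_t\frac{Q-P^2}{(1-P)^2}\le2s_t-\Big(I-\frac{hQ}P\Big)+C2^{-K}.\tag{8}$$

If $\theta_0<\theta\le1/K$, the slots of both pairs form a separated family. By (5), (7) and the left side of (8), the exponent is at most

$$2\varphi_t-2\theta^2+CKp\theta+CKp^2\le2\varphi_t-9\eta.$$

Larger values of $\theta$ are classified by the next lemma.

**Lemma 4.1.** *Let $\theta>1/K$. The inequality $I-hQ/P\ge K^{-4}$ holds if all four distances between members of $\xi$ and members of $\xi'$ are at least $K^{-1/2}N$. For $x\ge x_0$, it can fail only if, up to exchanging members within each pair,*

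*(a) $\delta_{13},\delta_{24}\le K^{-3}$, or*

*(b) $\delta_{13}\le K^{-3}$, $|x-1/2|\le1/K$ and $|\zeta|\le1/K$.*

*Proof.* In the first situation $Q/P\le4e^{-\sqrt K}$ and $I\ge2K^{-2}$. Otherwise let $\delta_{13}<K^{-1/2}$ be the smallest of the four normalized distances, and put $a=\min(\delta_{14},\delta_{24})$. We use

$$I-hQ/P=h(P-Q)/P-H(\xi'|\xi).$$

Fix a small constant $a_0>0$ with $2H(a_0)\le1/100$.

Suppose $a\le a_0$. Then $H(\xi'|\xi)\le2H(a)$. A clause violated by $\sigma^4$ is satisfied by $\xi$ if its first half contains a variable where $\sigma^1\ne\sigma^4$ and its second half contains one where $\sigma^2\ne\sigma^4$. Hence

$$h(P-Q)/P\ge\tfrac1{48}\min(1,K\delta_{14})\min(1,K\delta_{24}).$$

This suffices if $a\ge1/K$. If $K^{-3}<a<1/K$, then $\delta_{14}+\delta_{24}\ge x_0$ shows that the right side is at least $\sqrt K\,a/96$, whereas $2H(a)\le8a\ln K$. If $a\le K^{-3}$, then $\delta_{14}\ge x-\delta_{13}>K^{-3}$, and we are in case (a).

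Suppose $a>a_0$. By the triangle inequality, the five normalized distances other than $\delta_{13}$ exceed $a_0/2$. Therefore

$$h(P-Q)/P\ge\tfrac h2+\tfrac13\big(1-(1-\delta_{13})^K\big)-O(K^{-10}).$$

Pinsker's inequality for the indicators of $D$ and $D'$ gives $H(\xi'|\xi)\le H(\delta_{13})+H(x)-2\zeta^2$. Since $h/2-H(x)\ge(x-1/2)^2$,

$$I-\frac{hQ}P\ge(x-\tfrac12)^2+2\zeta^2+\Big[\tfrac13\big(1-(1-\delta_{13})^K\big)-H(\delta_{13})\Big]-O(K^{-10}).$$

The bracket is at least $K^{-3}$ if $\delta_{13}>K^{-3}$, and at least $-K^{-2}/2$ otherwise. Only case (b) remains. ∎

By (8), joint laws with $I-hQ/P\ge K^{-4}$ satisfy the required bound. If $x<x_0$, the remaining laws have $H(\xi'|\xi)\le2H(K^{-1/2})$. Their exponent is at most $s_t+2H(K^{-1/2})\le2s_t-5\eta$, which finishes that case.

Now let $x\ge x_0$, and consider cases (a) and (b). In case (a), $\xi'$ arises from $\xi$ by $\delta N$ flips. In case (b), $\sigma^3$ arises from $\sigma^1$ by $\delta N$ flips. Let $\Delta$ be the set of flipped variables. In both cases $\delta\le2K^{-3}$.

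**Probability of satisfaction.** In case (a), the choice of $\xi$ and the probability that it is SAT contribute the exponent $s_t$. By Lemma 2.2, each flip contributes a factor $2e^{-\alpha_t\gamma_-}$.

In case (b), put $w=|x-1/2|+|\zeta|$. The quadruple is determined by $\sigma^1,D,D',\Delta$. The choice of the first three has exponent at most

$$\ln2+2H(x)-2\zeta^2\le\tfrac32h-\tfrac12w^2.$$

The normalized distances among $\sigma^1,\sigma^2,\sigma^4$ are $1/2+O(w+\delta)$. By Bonferroni's inequality, these three assignments satisfy a clause with probability at most

$$1-3\cdot2^{-K}+3\cdot4^{-K}\big(1+CK(w+\delta)\big)\le\exp\big(-\tfrac32\Lambda+CK4^{-K}(w+\delta)+C8^{-K}\big).$$

Together these contribute the exponent

$$\tfrac32s_t-\tfrac12w^2+CKp(w+\delta)+Cp^2.\tag{9}$$

As in Lemma 2.2, the clauses violated only by $\sigma^3$ have probability at least $\delta K2^{-K}(1-K\delta-C2^{-K})$. So each flip contributes a factor at most

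$$\exp(-\alpha_t\gamma+CK^2\delta+CK2^{-K}).\tag{10}$$

If $g\ge1/K$, we ignore the flip factors and the weights. The exponent in either case is at most $\frac32s_t+CK^{-3}\ln K$, which suffices because $s_t\ge g$.

We may thus assume $g<1/K$. Since $\gamma(\alpha-\alpha_t)\le2Kg$, inequality (4) gives

$$e^{-\alpha_t\gamma}\le e^{-\alpha_t\gamma_-}\le Cp,\qquad \eta\le p\omega\le\eta+2Kpg\le\varphi_t/K.\tag{11}$$

**The weights.** Let $A,A'$ be the sets of variables carrying the slots of $\xi,\xi'$. Some flipped variables carry a slot in one of the two close assignments that differ there. In case (a), this holds for every variable flipped in exactly one member, because its type changes. In case (b), it holds for the variables of $\Delta\cap(A\cup A')$. Choose one such *special* slot for each of these variables, and let $\delta_sN$ be their number.

We also choose a separated family $\mathcal T$ of slots on variables outside $\Delta$.

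- In case (a), take the slots of $\xi$. Then $|\mathcal T|/N\ge n-2\delta$.
- In case (b), take the slots of $\sigma^1,\sigma^2,\sigma^4$, and those of $\sigma^3$ on $A'\setminus A$. Then $|\mathcal T|/N\ge7/4-C(w+\delta)$.

A clause satisfied by all four assignments that blocks a special slot must contain a second variable of $\Delta$. Otherwise the close assignment would violate it. The planted mean number of clauses blocking exactly $j$ special slots is therefore at most $CNK^2\delta_s\delta$ for $j=1$. For $j=2,3,4$ it is at most $CN(K\delta_s)^j$.

Put $u=\max(\omega,K\sqrt{\delta_s},K^2\delta)\le1$. A special slot blocked by $i$ clauses has weight at most $u^{1-i}$. Condition on the clauses that block special slots. Each of them blocks at most four slots of $\mathcal T$, and we apply (7) with $m=m_t$ to the rest of $\mathcal T$. Averaging over the conditioned clauses costs at most

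$$\exp\Big(CN\Big[\frac{K^2\delta_s\delta}{u}+\sum_{j=2}^4\Big(\frac{K\delta_s}{u}\Big)^j\Big]\Big)\le e^{C\delta_sN}.$$

Hence

$$\hat{\mathbf E}\,\omega^{U_t(\xi)+U_t(\xi')}\le e^{-q|\mathcal T|+CKp^2N}(Cu)^{\delta_sN}.\tag{12}$$

**Summing over the flips.** Fix $\delta$ and $\delta_s$. Multiply the factor of each flip by $e^{\rho}$ and that of each special slot by $e$, and compensate by $e^{-N(\rho\delta+\delta_s)}$. The factors attached to a flipped variable are then at most:

- $Cpu$, if it carries a special slot;
- $Cp^2$, if it is flipped in both members in case (a);
- $q+Cpu$, if it lies outside $A\cup A'$ in case (b).

The last bound follows from (10), (11) and $e^{-\alpha_t\gamma}=q+\omega e^{-\alpha_t\gamma}$. The fraction $f$ of variables eligible for this last option is $0$ in case (a) and $1/4+O(w)$ in case (b).

We now sum freely over all sets of flips, variable by variable. Including the errors $O(Kp\delta+Kp^2)$ from (9), (12) and $|\mathcal T|$, this contributes an exponent of at most

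$$fq+Cpu-\rho\delta-\delta_s\le fq+Cp\omega.$$

Here we used $CKp\sqrt{\delta_s}-\delta_s\le C'K^2p^2$ and $CK^2p\le\rho$.

In case (a), the total exponent is at most $\varphi_t+Cp\omega$. In case (b), where $n=1+O(w)$, it is at most

$$\tfrac32s_t-\tfrac74q+\tfrac14q-\tfrac12w^2+CKpw+Cp\omega\le\tfrac32\varphi_t+C'p\omega .$$

By (11), both are at most $2\varphi_t-5\eta$. This proves Lemma 3.2. ∎

### 4.3 Proof of Theorem 1.1

Here and in Section 4.4 we use Theorem 1.3, whose proof is completed independently in Section 5.

Let $p_*=p(x,\alpha_{UB})$. In the range $|\alpha-\alpha_{UB}|\le10\cdot2^Kp_*$, the quantities $p_\pm$ vary by a factor $1+O(Kp_*)$. In that range,

$$\Sigma(x,\alpha)=\Lambda(\alpha_*-\alpha)+O(Kp_*^2).\tag{13}$$

The range contains $\alpha_*\pm\mathcal E$ and lies in $[2^{K-2},2^K]$. Moreover $\Lambda\mathcal E\ge K^6p_*^2$. Theorem 1.3 and continuity in $x$ give the claims at $\alpha_*\pm\mathcal E$. Monotonicity in $\alpha$ gives the rest.

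For fixed $x\in(0,1)$ we have $\Lambda\sim2^{1-K}$ and $p_\pm(x,\alpha_{UB})\sim e^{-Kh/2}$, which yields the expansions. ∎

### 4.4 Proof of Theorem 1.2

At $\alpha=2^{K-2}$, Theorem 1.3 gives $\mathcal D=\{0,\dots,N\}$. We may therefore assume $c=\alpha2^{-K}\ge1/4$. We work on the event that (2) and the conclusions of Theorem 1.3 hold.

**Claim 4.2.** *Let $d=xN\in\mathcal D$ with $x\ge x_0$. If $s'(x)\ge K^7p$, then $d+1\in\mathcal D$. If $s'(x)\le-K^7p$, then $d-1\in\mathcal D$.*

*Proof.* Suppose the neighbour $d\pm1$ is missing. Then a SAT pair at distance $d$ has no free slot of type $\pm$, so $\Sigma_\pm>-K^2p^2$ by (2). By (1), $\Sigma_\mp\ge\Sigma_\pm+K^{11/2}p^2\ge2K^5p^2$. By uniform continuity and Theorem 1.3, the neighbour belongs to $\mathcal D$, a contradiction. ∎

We next locate the points where $s'$ is small. Write $s'=\ln\frac{1-x}x-b$, where $b=\alpha\gamma_+(1-x)^{K-1}$.

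Suppose $x\in[x_0,1/4]$ and $|s'|\le1$. Then $\ln3-1\le b\le2\ln K$, which forces $1/K\le x\le C\ln K/K$. It follows that $b\ge\frac12\ln K$ and $s''\ge-2K+(K-2)b\ge1$.

Since $s'(x_0)<-1$ and $s'(1/4)>1$, the function $s'$ crosses the band $[-1,1]$ exactly once on $[x_0,1/4]$. Put $\pi=e^{-Kc}$. The set

$$\mathcal I=\{x\in[x_0,1/4]:|s'(x)|\le K^{10}\pi\}$$

is thus an interval of positive length at most $2K^{10}\pi$. It contains the unique minimizer $x_m$ of $s$ on $[x_0,1/4]$. By (1), $p\le K^2\pi$ wherever $|s'|\le1$.

Consequently $s'\le-K^7p$ between $x_0$ and $\mathcal I$, and on $[1/2+1/K,1]$. Likewise $s'\ge K^7p$ between $\mathcal I$ and $1/2-1/K$. By Theorem 1.3, all distances with $x<x_0$ or $|x-1/2|\le2/K$ are attained.

By Claim 4.2, $\mathcal D$ is one interval if $\Sigma\ge2K^9\pi^2$ throughout $\mathcal I$. It is exactly two intervals, separated by a linear gap, if $\Sigma\le-2K^9\pi^2$ throughout $\mathcal I$. Since $p_+=\pi(1+O(K2^{-K}))$ and $2^{-K}\le\pi$, equation (1) gives

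$$\Sigma(x,\alpha)=s(x_m,\alpha)-2(1-x_m)\pi+O(K^{20}\pi^2)\qquad(x\in\mathcal I).\tag{14}$$

Write $\alpha_{UB}(K,x_g)=2^Kc_1$ and $\pi_1=e^{-Kc_1}$. We have

$$2^{1-K}\alpha_{UB}(K,x)=\frac{\ln2+H(x)}{1-(1-x)^K/2}+O(2^{-K}).$$

At $x=\ln K/K$ this equals $\ln2+(1+o_K(1))\ln^2K/K$. No smaller order is possible. For $x\le(\ln K-3\ln\ln K)/K$ the denominator alone gives a larger value, and for larger $x\le1/4$ we have $H(x)\ge(1-o_K(1))\ln^2K/K$. Hence

$$2c_1=\ln2+(1+o_K(1))\frac{\ln^2K}K,\qquad 2^K\pi_1^2=e^{-(1+o_K(1))\ln^2K}.$$

Also $0\le2^Kc_1-\alpha_g\le2^{K+1}\pi_1$, which gives the expansion of $\alpha_g$ stated in Section 1. There are now three cases.

- If $c\ge c_1$, then $s(x_m,\alpha)\le0$. By (14), $\Sigma\le-\pi$ on $\mathcal I$.
- If $c\le c_1-10\pi_1$, then $s(x_m,\alpha)\ge c_1-c\ge3\pi$. Indeed, $\pi\le e\pi_1$ when $c_1-c\le1/K$, and $\pi\le e^{-K/4}$ always. By (14), $\Sigma\ge\pi/2$ on $\mathcal I$.
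- Otherwise $s'(x_g,\alpha)=O(K\pi_1)$, because $s'(x_g,2^Kc_1)=0$. So $x_g\in\mathcal I$. By (13) and (14), $\Sigma=\Lambda(x_g)(\alpha_g-\alpha)+O(K^{20}\pi_1^2)$ on $\mathcal I$. The first term dominates when $|\alpha-\alpha_g|\ge\varepsilon_K$.

In each case the appropriate condition on $\Sigma$ holds. ∎

## 5. Proof of Theorem 1.4 and removal of the violated clauses

### 5.1 Main steps

Fix a nonempty set $J$ of distances and an integer $r\ge0$. A *configuration* is a pair at a distance in $J$, together with a set $R$ of at most $r$ variables. All literals on variables of $R$ count as true for both members.

Draw $M_0=2^KN$ clauses. Let $T_r$ be the largest $t\le M_0$ such that some configuration satisfies the first $t$ of them. For a variable $v$, let $T_r^{v+}$ be this time when all occurrences of $v$, of either sign, are declared true. Let $T_r^{v-}$ be the time when they are all declared false. Then $T_r^{v-}\le T_r\le T_r^{v+}$. Put $\Gamma_v=T_r^{v+}-T_r^{v-}$.

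**Lemma 5.1.** *For large $N$, uniformly in $J$, $r$, $v$ and $L\ge1$, we have $\mathbf P(\Gamma_v\ge L)\le2^{CK}L^{-9}$.*

The proof is in Section 5.2. We first draw two consequences:

$$\mathbf E(T_r-T_0)\le2^{CK}\sqrt{rN},\qquad\mathbf E(T_0-\mathbf ET_0)^4\le2^{CK}N^2.\tag{15}$$

The first follows by the telescoping argument of [16] and [18, Lemma 5.3]. If $T_{j+1}>T_j$, an optimal configuration for $T_{j+1}$ has $|R|=j+1$, and $T_j^{v+}\ge T_{j+1}$ for each $v\in R$. Thus $(j+1)(T_{j+1}-T_j)^2\le\sum_v\Gamma_v^2$, with $\Gamma_v$ computed at $r=j$. Take expectations and square roots, and sum over $j<r$.

For the second, let $X_i$ be the increase in $T_0$ when clause $i$ is ignored. Then $X_i\le\Gamma_v$, where $v$ is the first variable of that clause. By Cauchy–Schwarz and Lemma 5.1,

$$\sum_i\mathbf EX_i^4\le\sum_v\mathbf E\big[\deg(v)\,\Gamma_v^4\big]\le2^{CK}N.$$

Since $T_0+X_i$ does not depend on clause $i$, the $i$-th difference of the clause-exposure martingale of $T_0$ has $L^4$ norm at most $2\|X_i\|_4$. Burkholder's inequality bounds the fourth central moment by $CM_0\sum_i\mathbf EX_i^4$, as required.

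**Proof of Theorem 1.4.** Take $J=J_N$ and $M_N=\mathbf ET_0$. The first moment bound for satisfiability gives $M_N\le0.8M_0$. For $M\le M_0$, the set $\mathcal D$ meets $J$ exactly when $T_0\ge M$. The result follows from (15), Markov's inequality and monotonicity in $M$. ∎

**Proof of Theorem 1.3(2) and (3).** Put $\alpha'=\alpha+2^{-3K}$. In both cases $\alpha\le0.7\cdot2^K$, and the hypothesis of Proposition 3.1 holds at $\alpha'$. For part (2) this uses inequality (3). For part (3) it uses $P\le2^{-K}(1+K^{-1/2})$.

Take $J=\{d\}$ and $r=\lfloor K^{-K/3}N\rfloor$. Placing one variable of each violated clause in $R$ shows that $T_r\ge\lfloor\alpha'N\rfloor$ with probability at least $3/4$.

By the first bound in (15), $T_r-T_0\le2^{-4K}N$ with probability at least $3/4$. Hence $T_0\ge\lfloor\alpha'N\rfloor-2^{-4K}N$ with probability at least $1/2$. The second bound in (15) now gives $\mathbf ET_0\ge(\alpha'-2^{-4K}-o(1))N$, and then $\mathbf P(T_0<M)=O_K(N^{-2})$. A union bound over $d$ finishes the proof. ∎

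### 5.2 Proof of Lemma 5.1

The induction requires more general formulas. For $0\le i\le90$ and $k\ge1$, an *$(i,k)$-system* is specified by:

- $i$ inactive variables;
- at most $k$ void times in $\{1,\dots,M_0\}$, at which no clause arrives;
- at most $k$ *side conditions*, present from time $0$. Each requires one specified member of the pair to satisfy a disjunction of specified length, between $K/2-10(i+1)$ and $K$.

All literals in the clauses and side conditions are independent and uniform on the active variables. Let $S_t$ be the set of configurations satisfying all constraints up to time $t$. Let $T$ be the last $t\le M_0$ with $S_t\ne\emptyset$, or $0$ if there is none. Define $\Gamma_v$ as before.

We prove by induction on $j=0,\dots,90$ that, for $i\le90-j$, active $v$ and $L\ge1$,

$$\mathbf P(\Gamma_v\ge L)\le(2^Kk)^{C_j}L^{-j/10},\tag{16}$$

with absolute constants $C_j$. The case $j=0$ is trivial, and the case $j=90$ gives the lemma. We may assume $L\le M_0$.

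**Removing $v$.** The probability that some constraint contains $v$ more than ten times is at most $k2^{CK}N^{-10}\le k2^{C'K}L^{-10}$. Discard this event and condition on the positions occupied by $v$. Let $a$ be the number of constraints containing $v$. We may assume $a\ge1$.

Remove these constraints and make $v$ inactive. The resulting system has $T=T^{v+}$. We now add the following side conditions one at a time.

- For each removed side condition, add it back without its occurrences of $v$.
- For each removed clause, split its other literals into two nearly equal halves. Require the first member to satisfy one half and the second member to satisfy the other.

At the end $T\le T^{v-}$. Every intermediate system is an $(i+1,k')$-system with $k'=k+2a$, and each new side condition is independent of the system to which it is added. If $\Gamma_v\ge L$, one of the at most $2a$ additions lowers $T$ by at least $L'=L/(2a)$.

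**Adding one side condition.** Suppose the condition concerns the member $\sigma$. Call an active literal *costly* if requiring it to be true for $\sigma$ lowers $T$ by at least $L'$. Let $b$ be the fraction of costly literals. A disjunction lowers $T$ by at least $L'$ exactly when all its literals are costly. Its length is at least $K/3$, so this has probability at most $\mathbf Eb^{K/3}$.

We bound $b$ in two ways. First, take a configuration that survives when all occurrences of a variable $u$ are declared false. Flipping $u$ in *both* members preserves the distance, so we can make either literal on $u$ true for $\sigma$. A costly literal on $u$ therefore implies $\Gamma_u\ge L'$. By induction, for $L'\ge1$,

$$\mathbf Eb\le(2^Kk')^{C_{j-1}}L'^{-(j-1)/10}.$$

Second, suppose $L'\ge4k'$ and put $b_0=L'^{-1/(2K)}$. Let $t_*$ be the first time at which more than a fraction $b_0$ of the active literals are false for $\sigma$ throughout $S_t$. This is a stopping time.

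Every costly literal is false for $\sigma$ throughout $S_{T-\lceil L'\rceil+1}$. So if $b>b_0$, the system survives at least $L'-1$ steps after $t_*$. At least $L'/2$ of these steps are not void, and each such step empties $S_t$ with conditional probability at least $b_0^K$. Hence $\mathbf P(b>b_0)\le e^{-\sqrt{L'}/2}$.

Combining the two bounds, and using $b_0^{K/3-1}\le L'^{-1/10}$, we get

$$\mathbf Eb^{K/3}\le L'^{-1/10}\,\mathbf Eb+e^{-\sqrt{L'}/2}\le(2^Kk')^{C}L'^{-j/10}.$$

The final bound is trivial when $L'<4k'$.

It remains to sum over the additions and average over $a$. The variable $a$ is at most $k$ plus a binomial variable of mean $O(K2^K)$. Each of its fixed moments is therefore at most $(2^Kk)^C$. This proves (16). ∎

## 6. Discussion and conclusion

The correction in Theorem 1.1 has a simple origin. A pair at an end point of $\mathcal D$ cannot be moved past that end point by a single flip, so all its slots of one type must be blocked. This requirement costs the entropy $2xp_-$ or $2(1-x)p_+$. For large $K$, all other effects change the entropy balance by at most $K^5p^2$. This precision is also what excludes holes inside the two intervals.

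Three questions are left open here. We do not prove the conjecture of [1] that $\alpha_N(K,x)$ converges, although for fixed $x\in(0,1)$ all its limit points lie in an interval exponentially short in $K$. Theorem 1.2 does not cover the last fraction $K^{-1/3}$ of the satisfiable phase. Finally, we have not tried to make $K_0$ small, and our arguments say nothing about values such as $K=8$, for which [1] gives numerical evidence of a gap.
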